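\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\begin{document}

\title{Optimal Mechanism Design for\\ Fresh Data Acquisition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A destination that buys fresh data from sources with private sampling costs must balance its \emph{age-of-information} (AoI) cost against its payments. Zhang, Arafa, Wei, and Berry identified the optimal mechanism for this problem. In this work, we give a short, self-contained proof of their theorem that treats one or many sources, and regular or irregular priors, at once. The costs are independent, with continuous and strictly increasing distribution functions on bounded intervals, and we iron in quantile space, as Myerson does. The key step differentiates a single function and then compares two straight lines. It needs no characterization of truthful mechanisms, no exchange of integrals, and no integration by parts. Optimality holds among all truthful and individually rational mechanisms that respect the frequency limits and whose long-run update rates exist. The original proof uses the last condition implicitly. We show that (i) it can be dropped for one source, and (ii) the theorem is false without it for two sources.
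\end{abstract}

\section{Introduction}

Traffic monitoring, crowd-sensing, and other real-time services depend on data that loses value as it ages. The \emph{age-of-information} (AoI) \cite{Kaul}, the time elapsed since the latest received update was generated, measures this staleness. When the updates come from self-interested sources, the destination must pay for them, usually without knowing what they cost to produce.

Zhang, Arafa, Wei, and Berry \cite{ZAWB} formulated this as a mechanism design problem. Their main result describes the optimal mechanism. It uses the sources in order of their virtual costs until the marginal reduction in AoI cost no longer covers the virtual cost, and it pays them by Myerson's rule \cite{Myerson}. The result appears for one source in \cite[Theorem 2]{ZAWB}, for many sources in \cite[Theorem 4]{ZAWB}, and for non-monotone virtual costs in \cite[Theorem 5]{ZAWB}. The mechanism is much simpler than its derivation, which raises the following question:

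\begin{question}
Can one short argument prove all three statements?
\end{question}

\subsection{Challenges and Solution Approach}

The proof in \cite{ZAWB} reduces the problem to stationary mechanisms, characterizes the truthful ones, and changes an order of integration to obtain virtual costs. It then applies KKT conditions in a function space, and finally treats ironing by a separate argument.

Standard auction theory already removes the function-space step, because the virtual objective can be minimized one cost profile at a time. The remaining difficulty is to show that every truthful mechanism pays, in expectation, at least the ironed virtual cost of what it buys. The classical proofs first derive an exact formula for the expected payment and then estimate the effect of ironing on that formula. We therefore ask:

\begin{question}
Can the ironed bound be read directly from the incentive constraints?
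\end{question}

It can. With each cost $c$ we associate the \emph{average} price $r$ and the \emph{marginal} price $v$ on the ironed payment curve, which satisfy $r\le c\le v$. Differentiating the payoff of type $r$, weighted by the quantile, produces the ironed virtual cost. The two incentive constraints between $r$ and $c$ then give the bound.

Our contributions are the following:
\begin{itemize}
\item \emph{A Direct Payment Bound.} We prove Myerson's ironed inequality, with its equality case, by the argument just described (Lemma \ref{L:pay}). The cost distribution function must be continuous and strictly increasing on a bounded interval, but it need not have a density.

\item \emph{One Proof of Optimality.} For independent costs, one chain of three inequalities shows that the mechanism is optimal among feasible mechanisms whose long-run update rates exist (Theorem \ref{T:main}). Appendices \ref{A:pay}--\ref{A:main} contain the whole proof. They use no result from \cite{ZAWB} or from auction theory.

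\item \emph{The Scope of the Theorem.} Our statement corrects the printed one in two places, and both corrections are needed. First, the convex hull must be taken in quantile space (Section \ref{S:iron}). Second, the existence of long-run rates, which \cite[Appendix B]{ZAWB} uses implicitly, cannot be dropped for two sources (Proposition \ref{P:two}). For one source we do drop it (Proposition \ref{P:one}).
\end{itemize}

Section \ref{S:related} reviews earlier work, and Section \ref{S:model} sets up the problem. Sections \ref{S:single} and \ref{S:multi} present the payment bound and the optimal mechanism. Sections \ref{S:quant} and \ref{S:general} treat quantization and non-convergent policies, and Section \ref{S:concl} concludes.

\section{Related Work}\label{S:related}

\textbf{Fresh Data Acquisition:} The model, the optimal and quantized mechanisms, and the use of Jensen's inequality to justify equal spacing are due to \cite{ZAWB}. Once expressed in rates, the problem is one of variable-quantity procurement, as in \cite{BM,DS}.

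\textbf{Optimal Mechanism Design:} The inequality in Lemma \ref{L:pay}, the payment rule, and the plan of optimizing an ironed objective pointwise are Myerson's \cite{Myerson}. The shortest earlier proofs of the inequality that we know use revenue curves \cite{BR}, \cite[Ch.~3]{Hartline}; see also \cite{BHM}. We compare with them in Section \ref{S:diff}. A duality proof for finite type spaces appears in \cite{CDW}. The ironing methods of \cite{Toikka,Tokarski,Augias} handle more general objectives, but start after the problem has been reduced to optimization over monotone allocations.

\textbf{Ironed Distributions:} Our average price is the procurement analogue of the quantile function of the known \emph{ironed distribution} (e.g., \cite{JinLu,Huang}). In particular, \cite{Huang} couples this distribution with the original one through a common quantile. Our differentiation step is the usual envelope argument \cite{MS}, and our comparison of two lines is the usual two-type argument behind monotonicity. What we have not seen elsewhere is their combination into a proof of the ironed inequality.

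\textbf{One-Sided Constraints and Worst-Case Payoffs:} Moore \cite{Moore} showed, for one buyer with finitely many types, that incentive constraints in one direction suffice. The recent work \cite{BOT} treats many buyers with continuous irregular priors by measure-preserving rearrangements. Proposition \ref{P:one} needs a fact of this kind, which we prove by adapting Lemma \ref{L:pay}. The example in Proposition \ref{P:two} exploits worst-case payoff evaluation, in the spirit of ambiguous mechanisms \cite{DKM}.

\section{System Model and Problem Formulation}\label{S:model}

\subsection{System Model}

\subsubsection{Sampling Costs}
There are $I$ sources. Source $i$ has a private cost $c_i\in\mathcal C_i=[\underline c_i,\bar c_i]$ per update, where $0\le\underline c_i<\bar c_i<\infty$. The costs are independent. The distribution function $\Gamma_i$ of $c_i$ is continuous, and strictly increasing on $\mathcal C_i$. This covers the setting of \cite{ZAWB}, where the virtual cost
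$\phi_i(c)=c+\Gamma_i(c)/\gamma_i(c)$
requires a positive density $\gamma_i$.

\subsubsection{Updates and Scheduling}
The $k$-th update arrives $x_k\ge0$ time units after the previous one and comes from exactly one source. We set $s_{i,k}=1$ if that source is $i$, in which case it receives $p_{i,k}\ge0$, and $s_{i,k}=0$ otherwise. Let $t_{i,n}$ be the time of source $i$'s $n$-th update. Each source that is used infinitely often must satisfy
\begin{equation}\label{E:cap}
\limsup_{n\to\infty} t_{i,n}/n\ \ge\ 1/f_{i,\max},
\end{equation}
where $0<f_{i,\max}<\infty$. We write $\mathcal F=\prod_i[0,f_{i,\max}]$.

\subsubsection{AoI Cost}
At age $t$ the destination incurs cost at rate $g(t)$, where $g$ is non-negative and non-decreasing. An interval of length $x$ between updates thus costs $G(x)=\int_0^xg(t)\,dt$, which is convex in $x$. Equally spaced updates at rate $F>0$ have time-average cost
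\[
A(F)=F\,G(1/F)=\int_0^1 g(t/F)\,dt .
\]
We put $A(0)=\lim_{t\to\infty}g(t)$. Then $A:[0,\infty)\to[0,\infty]$ is continuous, and it is convex because it is a perspective of $G$.

\subsection{Mechanisms and Payoffs}

A mechanism $m$ maps the reported costs $\tilde{\bs c}$ and an independent random seed, measurably, to the sequences $(x_k,s_{i,k},p_{i,k})$. All expectations include the seed. With $T_K=\sum_{k\le K}x_k$, define
\[
f_{i,K}=\frac{\sum_{k\le K}s_{i,k}}{T_K},\qquad
h_{i,K}=\frac{\sum_{k\le K}s_{i,k}p_{i,k}}{T_K},\qquad
a_K=\frac{\sum_{k\le K}G(x_k)}{T_K}.
\]
Some source is used infinitely often, so \eqref{E:cap} forces $T_K\to\infty$. We will use two facts:
\begin{equation}\label{E:basic}
\liminf_{K\to\infty} f_{i,K}\le f_{i,\max},\qquad
a_K\ge\frac{K}{T_K}\,G\Big(\frac{T_K}{K}\Big)=A\Big(\sum_i f_{i,K}\Big).
\end{equation}
The first holds because either $f_{i,K}\to0$ or $(n/t_{i,n})_n$ is a subsequence of $(f_{i,K})_K$. The second is Jensen's inequality.

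Source $i$'s payoff, and the destination's overall cost under truthful reports, are
\[
P_i(\tilde{\bs c};c_i)=\liminf_{K\to\infty}\,(h_{i,K}-c_if_{i,K}),\qquad
J(m)=\E\Big[\limsup_{K\to\infty}\Big(a_K+\sum_ih_{i,K}\Big)\Big].
\]

\subsection{Problem Formulation}

Let $U_i(y)=\E[P_i(y,\bs c_{-i};y)]$ be the expected payoff of source $i$ when it truthfully reports cost $y$. A mechanism is \emph{feasible} if \eqref{E:cap} holds almost surely for every report profile and, for all $i$ and all $y,z\in\mathcal C_i$, it meets the incentive compatibility and individual rationality constraints
\[
{\rm IC}:\ \ U_i(y)\ge\E[P_i(z,\bs c_{-i};y)],\qquad\qquad {\rm IR}:\ \ U_i(y)\ge0.
\]
The problem posed in \cite{ZAWB} is to minimize $J$ over feasible mechanisms.

\begin{definition}[Convergent Mechanism]
A mechanism is \emph{convergent} if, for every report profile, the update rates $f_i=\lim_K f_{i,K}$ exist almost surely.
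\end{definition}

Payments and AoI costs need not converge. For a feasible convergent mechanism, we put $h_i=\liminf_K h_{i,K}$. Then $\bs f\in\mathcal F$ and $P_i=h_i-c_if_i$.

\section{Single-Source Payment Bound}\label{S:single}

This section concerns one source at a time, so we omit the index $i$.

\subsection{Ironed Virtual Cost}\label{S:iron}

A posted price that is accepted with probability $q$ leads to the expected payment $\Phi(q)=q\,\Gamma^{-1}(q)$.

\begin{definition}[Ironed Virtual Cost]
Let $\tilde\Phi$ be the greatest convex function below $\Phi$ on $[0,1]$. The \emph{ironed virtual cost} $\tilde\phi(c)$ is any fixed choice of a non-negative subgradient of $\tilde\Phi$ at $\Gamma(c)$.\footnote{At the single point $\bar c$, where the tangent may be vertical, we also allow $\tilde\phi=+\infty$. A source with this value receives rate zero in Section \ref{S:multi}, and $\infty\cdot0=0$. No expectation is affected.} The \emph{ironing intervals} are the maximal open intervals of costs $c$ on which $\tilde\Phi(\Gamma(c))<c\,\Gamma(c)$.
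\end{definition}

As the convex hull of a continuous function, $\tilde\Phi$ is continuous, agrees with $\Phi$ at $0$ and $1$, and follows a chord of $\Phi$ wherever it lies strictly below $\Phi$. Hence, for $c$ in an ironing interval $(a,b)$,
\begin{equation}\label{E:chord}
\tilde\phi(c)=\frac{b\Gamma(b)-a\Gamma(a)}{\Gamma(b)-\Gamma(a)},\qquad
\tilde\Phi(\Gamma(c))=a\Gamma(a)+\tilde\phi(c)\big(\Gamma(c)-\Gamma(a)\big).
\end{equation}
Since $\tilde\Phi$ is convex, continuous, and minimal at $0$, it is non-decreasing and absolutely continuous. Thus $\tilde\phi$ is non-decreasing and $\E[\tilde\phi(c)]=\bar c$.

If there is a positive density, then $c\,\Gamma(c)=\int_{\underline c}^c\phi\,d\Gamma$. So $\tilde\phi$ is the conditional mean of $\phi$ on each ironing interval and equals $\phi$ almost everywhere else, as in \cite[Sec.~VII]{ZAWB}. If $\phi$ is non-decreasing, there are no ironing intervals, and we take $\tilde\phi=\phi$.

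As printed, \cite{ZAWB} locates the ironing intervals by convexifying $c\,\Gamma(c)$ in the variable $c$. Myerson's variable $q$ is the correct one. For example, let $\Gamma(c)$ be proportional to $1-e^{-c}$ on $[0,30]$. Then $c\,\Gamma(c)$ is strictly concave for $c>2$, so the printed definition pools these costs. Yet $\phi(c)=c+e^c-1$ is increasing, and for $I=1$, $g(t)=t$, and $f_{\max}=1$, the optimal rate there is the strictly decreasing function $1/\sqrt{2\phi(c)}$.

\subsection{The Payment Bound}

Suppose that a report $z$ brings the expected update rate $f(z)$ and the expected payment rate $h(z)$. As a function of the true cost $y$, the resulting payoff is the line
\[
\ell_z(y)=h(z)-yf(z).
\]

\begin{lemma}\label{L:pay}
Let $f,h:\mathcal C\to\mathbb R$ be bounded and measurable, with $\ell_y(y)\ge\ell_z(y)$ for all $y,z\in\mathcal C$. Then
\[
\E[h(c)]\ \ge\ \E[\tilde\phi(c)f(c)]+\ell_{\bar c}(\bar c).
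\]
Equality holds if $f$ and $h$ are constant on each ironing interval.
\end{lemma}

The proof is in Appendix \ref{A:pay}. To see the idea, consider the cost $c$ at quantile $q$, the average price $r=\tilde\Phi(q)/q$, and the marginal price $v=\tilde\Phi'(q)$. The function $q\,\ell_r(r)$ runs from $0$ to $\ell_{\bar c}(\bar c)$, and its derivative is $\ell_r(v)$. The lines $\ell_r$ and $\ell_c$ meet between $r$ and $c$, whereas $v$ lies beyond $c$. So this derivative is at most $\ell_c(v)=h(c)-\tilde\phi(c)f(c)$.

\subsection{Differences from Classical Proofs}\label{S:diff}

The classical proofs \cite{Myerson,Hartline} first show that $f$ is monotone and that $h$ obeys the payment identity. They next exchange integrals to express $\E[h]$ through $\phi$ or $\Phi$. They then integrate by parts against the measure $-df$, or equivalently decompose $f$ into posted prices, in order to replace $\Phi$ by $\tilde\Phi$. For equality, they check that this measure does not charge the ironing intervals.

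Appendix \ref{A:pay} keeps the envelope argument that underlies the payment identity, but applies it along $\tilde\Phi$ from the start. The later transformations are then unnecessary. The unironed virtual cost and the measure $-df$ never appear, and the only inequality is a pointwise comparison of two lines.

\section{Multi-Source Optimal Mechanism}\label{S:multi}

We now allow any $I\ge1$. We first recall how rates are implemented, and then choose the rates.

\subsection{From Rates to Mechanisms}

\begin{definition}[Induced Mechanism]\label{D:induced}
Let $\bs f:\prod_i\mathcal C_i\to\mathcal F$ be measurable, with each $f_i$ non-increasing in $c_i$. Given reports $\bs c$, put $F=\sum_if_i(\bs c)$ and
\begin{equation}\label{E:payment}
h_i(\bs c)=c_if_i(\bs c)+\int_{c_i}^{\bar c_i}f_i(z,\bs c_{-i})\,dz.
\end{equation}
If $F>0$, the \emph{induced mechanism} requests an update every $1/F$ time units. Each time, it independently selects source $i$ with probability $f_i/F$ and pays it $h_i/f_i$. If $F=0$, it takes $x_k=k$ and uses source $1$ at price $\bar c_1$.
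\end{definition}

\begin{lemma}\label{L:impl}
The induced mechanism is feasible and convergent. Almost surely, $f_{i,K}\to f_i$, $h_{i,K}\to h_i$, and $a_K\to A(F)$. Moreover, $U_i(\bar c_i)=0$ for all $i$.
\end{lemma}

Appendix \ref{A:impl} gives this standard verification.

\subsection{The Optimal Rates}

For a cost profile $\bs c$ and rates $\bs f\in\mathcal F$, define the \emph{virtual overall cost}
\[
V(\bs c,\bs f)=A\Big(\sum_if_i\Big)+\sum_i\tilde\phi_i(c_i)f_i .
\]
Order the sources $(1),\dots,(I)$ by increasing $\tilde\phi_i(c_i)$, breaking ties by index. For a fixed total rate $F$, the last sum is minimized by filling the sources in this order, since moving rate to an earlier source cannot increase it. Denote this minimum by $\Psi(\bs c,F)$, with $\Psi=+\infty$ for unattainable totals. It is convex and piecewise linear in $F$. Hence $V(\bs c,\cdot)$ is minimized over $\mathcal F$ by
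\begin{equation}\label{E:rates}
f^*_{(i)}(\bs c)=\Big[F^*(\bs c)-\sum_{j<i}f^*_{(j)}(\bs c)\Big]_0^{f_{(i),\max}},
\end{equation}
where $[\cdot]_0^u$ is projection onto $[0,u]$ and $F^*(\bs c)$ is the largest attainable total that minimizes $A(F)+\Psi(\bs c,F)$.\footnote{A minimizer exists by continuity and compactness. The largest one is upper semicontinuous in the finite virtual costs, so $\bs f^*$ is measurable.}

When $g$ is continuous and $F^*>0$, the first-order condition of this scalar convex problem is
\begin{equation}\label{E:foc}
\frac1{F^*}\,g\Big(\frac1{F^*}\Big)-G\Big(\frac1{F^*}\Big)\ \in\ \partial_F\Psi(\bs c,F^*).
\end{equation}

\begin{theorem}\label{T:main}
In the model of Section \ref{S:model}, each $f_i^*$ is non-increasing in $c_i$. The mechanism $m^*$ induced by $\bs f^*$ minimizes $J$ over all feasible convergent mechanisms, and
\[
J(m^*)=\E\big[V(\bs c,\bs f^*(\bs c))\big].
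\]
Conversely, for every minimizer in this class, the rates minimize $V(\bs c,\cdot)$ almost surely, and \eqref{E:payment} holds in expectation over $\bs c_{-i}$ and the seed. If $g$ is strictly increasing, these rates equal $\bs f^*$ almost surely, up to their division among sources with equal ironed virtual costs.
\end{theorem}

The proof is in Appendix \ref{A:main}. Intuitively, a mechanism can lose in three ways: by spacing updates unevenly, by paying more than the ironed virtual cost, and by choosing the wrong rates. The mechanism $m^*$ incurs none of these losses.

Equations \eqref{E:payment}--\eqref{E:foc} are the mechanism of \cite[Theorem 5]{ZAWB}, and of \cite[Theorem 4]{ZAWB} when every $\phi_i$ is non-decreasing. If in addition $I=1$ and $\hat f$ is the unique solution of $g(1/\hat f)/\hat f-G(1/\hat f)=\phi(c)$, convexity gives $f^*=\min\{f_{\max},\hat f\}$, which is \cite[Theorem 2]{ZAWB}. Whenever $F^*>0$, the mechanism uses equal spacing, flat prices, and stationary scheduling. This structure, the subject of \cite[Lemma 1]{ZAWB}, thus needs no separate reduction.

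\section{Quantized Mechanism}\label{S:quant}

The same proof gives the quantization bound of \cite[Proposition 1]{ZAWB}, with half the constant. Let $Q_i(c_i)$ be the projection of $\Delta_Q(\lfloor c_i/\Delta_Q\rfloor+\frac12)$ onto $\mathcal C_i$, and let $\bs f^q(\bs c)=\bs f^*(\bs Q(\bs c))$.

\begin{corollary}\label{C:quant}
If each $\phi_i$ exists and is non-decreasing and $L_i$-Lipschitz, then $\bs f^q$ induces a feasible mechanism $m^q$ with
\[
J(m^q)-J(m^*)\le\frac{\Delta_Q}{2}\sum_iL_if_{i,\max}.
\]
\end{corollary}

The proof is in Appendix \ref{A:quant}.

\section{General Update Policies}\label{S:general}

If the update rates oscillate, the payoff $P_i$ need not be affine in the true cost. For one source, this does not help the destination.

\begin{proposition}\label{P:one}
If $I=1$, then $m^*$ minimizes $J$ over all feasible mechanisms, convergent or not.
\end{proposition}

Appendix \ref{A:one} proves this by running the argument of Lemma \ref{L:pay} with only the constraints against over-reporting. For two sources the conclusion fails.

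\begin{proposition}\label{P:two}
Let $I=2$, $g(t)=t$, and $f_{1,\max}=f_{2,\max}=1$, and let both costs be uniform on $[1,2]$. Then some feasible non-convergent mechanism $m$ has $J(m)<J(m^*)$.
\end{proposition}

The construction is in Appendix \ref{A:two}. When the reports are close, the destination alternates between the sources in ever longer blocks. Each source's lower limiting rate is then zero, so overstating its cost earns it nothing. The example has increasing virtual costs, and all its interarrival times exceed $1/f_{i,\max}$. The failure is therefore unrelated to ironing or to the form of \eqref{E:cap}.

\section{Conclusions}\label{S:concl}

We have derived the optimal mechanism of \cite{ZAWB} from Jensen's inequality, a pointwise minimization, and a payment bound whose proof is one derivative and one comparison of lines. For independent costs, regular or not, the mechanism is optimal among feasible convergent mechanisms, and for a single source it is optimal among all feasible mechanisms. We have not determined the optimum over non-convergent mechanisms with several sources.

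\appendices

\section{Proof of Lemma \ref{L:pay}}\label{A:pay}

For $q\in(0,1]$, write $c=\Gamma^{-1}(q)$, $r=\tilde\Phi(q)/q$, and $v=\tilde\phi(c)$. If $c$ lies in no ironing interval, then $r=c$. If $c$ lies in an ironing interval $(a,b)$, then
\begin{equation}\label{E:order}
a<r<c<b\le v .
\end{equation}
Indeed, $r<c$ by definition, the first formula in \eqref{E:chord} gives $v\ge b$, and the second then gives $r>a$. In both cases $r\in\mathcal C$.

Define
\[
W(q)=\max_{z\in\mathcal C}\big[q\,h(z)-\tilde\Phi(q)f(z)\big],\qquad 0\le q\le1 .
\]
For $q>0$ the bracket equals $q\,\ell_z(r)$, so the maximum is attained at $z=r$. We have $W(0)=0$ and $W(1)=\ell_{\bar c}(\bar c)$. The function $W$ is absolutely continuous, because
\[
|W(q)-W(t)|\le|q-t|\sup|h|+|\tilde\Phi(q)-\tilde\Phi(t)|\sup|f| .
\]

Fix $q\in(0,1)$ at which $W$ and $\tilde\Phi$ are differentiable. The function $t\mapsto t\,h(r)-\tilde\Phi(t)f(r)$ lies below $W$ and touches it at $t=q$. Their derivatives there agree, which gives the first equality in
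\begin{equation}\label{E:key}
W'(q)=\ell_r(v)\ \le\ \ell_c(v)=h(c)-\tilde\phi(c)f(c).
\end{equation}
The inequality is trivial if $r=c$. Otherwise $r<c<v$ by \eqref{E:order}. The affine function $\ell_c-\ell_r$ is non-positive at $r$ and non-negative at $c$, so it is non-negative at $v$.

The quantile $q=\Gamma(c)$ of a random cost is uniform on $[0,1]$, so integrating \eqref{E:key} proves the bound. If $f$ and $h$ are constant on each ironing interval, then $\ell_r=\ell_c$ by \eqref{E:order}, and equality holds. \hfill$\square$

\section{Proof of Lemma \ref{L:impl}}\label{A:impl}

By monotonicity, $f_i=0$ implies $h_i=0$. If $F>0$, then $a_K=A(F)$, and the strong law of large numbers gives the other limits and \eqref{E:cap}. If $F=0$, then $T_K/K\to\infty$, so \eqref{E:cap} holds and all update and payment rates tend to zero. In this case $a_K=\sum_{k\le K}kA(1/k)/\sum_{k\le K}k\to A(0)$.

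Fix the other reports and omit them from the notation. By \eqref{E:payment}, a truthful source with cost $y$ earns $\int_y^{\bar c_i}f_i(t)\,dt$. This is non-negative and vanishes at $y=\bar c_i$. Reporting $z$ instead lowers the payoff by
\[
\int_y^z\big(f_i(t)-f_i(z)\big)\,dt ,
\]
which is non-negative for both $z\ge y$ and $z\le y$, since $f_i$ is non-increasing. \hfill$\square$

\section{Proof of Theorem \ref{T:main}}\label{A:main}

\emph{Monotonicity.} Fix $\bs c_{-i}$ and let $y<z$. The rule $\bs f^*$ depends only on the ironed virtual costs, so $f_i^*(y)=f_i^*(z)$ if $\tilde\phi_i(y)=\tilde\phi_i(z)$. If $\tilde\phi_i(z)=\infty$, then $f_i^*(z)=0$. Otherwise, adding $V(y,\bs f^*(y))\le V(y,\bs f^*(z))$ and $V(z,\bs f^*(z))\le V(z,\bs f^*(y))$ gives
\[
\big(\tilde\phi_i(z)-\tilde\phi_i(y)\big)\big(f_i^*(z)-f_i^*(y)\big)\le0 .
\]
So $f_i^*$ is non-increasing, and Lemma \ref{L:impl} applies to $m^*$.

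\emph{Lower bound.} Let $m$ be feasible and convergent, with $J(m)<\infty$. Put $\bar f_i(z)=\E[f_i(z,\bs c_{-i})]$ and $\bar h_i(z)=\E[h_i(z,\bs c_{-i})]$. Since $J(m)<\infty$, some $\bar h_i(y)$ is finite, and IC at $y$ gives $0\le\bar h_i\le\bar h_i(y)+\bar c_if_{i,\max}$. By IC, the pair $(\bar f_i,\bar h_i)$ thus satisfies the hypotheses of Lemma \ref{L:pay}. Therefore,
\begin{align}
J(m)&\overset{(a)}{\ge}\E\Big[A\Big(\sum_if_i\Big)+\sum_ih_i\Big]\nonumber\\
&\overset{(b)}{\ge}\E\big[V(\bs c,\bs f)\big]+\sum_iU_i(\bar c_i)
\ \overset{(c)}{\ge}\ \E\big[V(\bs c,\bs f^*)\big].\label{E:chain}
\end{align}
Here (a) follows from \eqref{E:basic} and the continuity of $A$, (b) from Lemma \ref{L:pay} and independence, and (c) from IR and the choice of $\bs f^*$. The last expectation is finite because each $\tilde\phi_i$ is integrable.

\emph{Attainment.} For $m^*$, Lemma \ref{L:impl} makes (a) and (c) equalities. On an ironing interval of source $i$, the function $\tilde\phi_i$ is constant. Hence $f_i^*$ is constant in $c_i$ there, and so is $h_i^*$ by \eqref{E:payment}. Thus (b) is also an equality, and $m^*$ is optimal.

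\emph{Converse.} Any minimizer makes (c) an equality. So its rates minimize $V(\bs c,\cdot)$ almost surely, and $U_i(\bar c_i)=0$. By IC, $U_i$ is convex and Lipschitz, with subgradient $-\bar f_i(y)$ at $y$. Hence $U_i(y)=\int_y^{\bar c_i}\bar f_i(z)\,dz$, which is \eqref{E:payment} in expectation. If $g$ is strictly increasing, then $A$ is strictly convex. Every minimizer of $V(\bs c,\cdot)$ then has total rate $F^*$, and it uses a source only after all strictly cheaper ones are full. \hfill$\square$

\section{Proof of Corollary \ref{C:quant}}\label{A:quant}

Each $Q_i$ is non-decreasing, so Lemma \ref{L:impl} applies to $\bs f^q$. There are no ironing intervals, so (a) and (b) in \eqref{E:chain} are equalities for $m^q$, and $J(m^q)=\E[V(\bs c,\bs f^q)]$. Since $\bs f^q(\bs c)$ minimizes $V(\bs Q(\bs c),\cdot)$,
\[
V(\bs c,\bs f^q)-V(\bs c,\bs f^*)\le\sum_i\big(\phi_i(c_i)-\phi_i(Q_i(c_i))\big)\big(f_i^q(\bs c)-f_i^*(\bs c)\big).
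\]
Now use $|c_i-Q_i(c_i)|\le\Delta_Q/2$ and $|f_i^q-f_i^*|\le f_{i,\max}$, and take expectations. \hfill$\square$

\section{Proof of Proposition \ref{P:one}}\label{A:one}

Let $m$ be feasible, and omit the source index. For a report $z$, put $f=\liminf_Kf_K\in[0,f_{\max}]$ and $\bar f(z)=\E[f]$. Superadditivity of the lower limit gives
\[
\liminf_{K\to\infty}\,(h_K-yf_K)\ge P(z;z)+(z-y)f,\qquad 0\le y\le z .
\]
Combining this with IC, and combining its case $y=0$ with \eqref{E:basic}, we obtain
\begin{align}
U(y)&\ge U(z)+(z-y)\bar f(z),\qquad \underline c\le y\le z\le\bar c,\label{E:one1}\\
J(m)&\ge\E\big[A(f)+c\bar f(c)+U(c)\big].\label{E:one2}
\end{align}
Both inequalities remain true when $U(y)$ is replaced by $\min\{U(y),(\bar c-y)f_{\max}\}$. We may therefore assume that $U$ is bounded and $U(\bar c)=0$.

Put $\bar h(z)=z\bar f(z)+U(z)$ and $\ell_z(y)=\bar h(z)-y\bar f(z)$. Then \eqref{E:one1} says that $\ell_y(y)\ge\ell_z(y)$ for $z\ge y$. It suffices to prove $\E[\bar h(c)-\tilde\phi(c)\bar f(c)]\ge0$, since \eqref{E:one2} then gives $J(m)\ge\E[V(c,f)]\ge J(m^*)$.

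Use $c,r,v$ as in Appendix \ref{A:pay}. Let $M_q$ be the closure of the bounded set $\{(\bar f(z),\bar h(z)):z\ge\Gamma^{-1}(q)\}$, and define
\[
W(q)=\max_{(\alpha,\beta)\in M_q}\big[q\beta-\tilde\Phi(q)\alpha\big].
\]
Then $W(0)=W(1)=0$. For $q>0$, take a maximizer $(\alpha,\beta)$ and let $\ell(y)=\beta-y\alpha$. Maximality gives $\ell(r)\ge\ell_c(r)$, and \eqref{E:one1} gives $\ell(c)\le\ell_c(c)$. If $r=c$, we may thus choose $\ell=\ell_c$. Otherwise $r<c<v$. In both cases $\ell(v)\le\ell_c(v)$.

For $t<q$ we have $M_t\supseteq M_q$. With $B=\sup\bar h$, it follows that
\[
W(q)-W(t)\le(q-t)\beta-\big(\tilde\Phi(q)-\tilde\Phi(t)\big)\alpha\le(q-t)B .
\]
So $Bq-W(q)$ is non-decreasing. By Lebesgue's theorem, a non-decreasing function is differentiable almost everywhere, and the integral of its derivative is at most its total increase. Hence $\int_0^1W'(q)\,dq\ge W(1)-W(0)=0$. Dividing the first inequality in the last display by $q-t$ and letting $t\uparrow q$ gives $W'(q)\le\ell(v)\le\ell_c(v)$ almost everywhere. Integrating completes the proof. \hfill$\square$

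\section{Proof of Proposition \ref{P:two}}\label{A:two}

Here $\phi(c)=2c-1\ge c$ and $A(F)=1/(2F)$. For $v\ge1$, the function $A(F)+vF$ has minimum $\sqrt{2v}$, attained at $F=1/\sqrt{2v}<1$. With $\mu=\min\{\phi(c_1),\phi(c_2)\}$, Theorem \ref{T:main} gives $J(m^*)=\E[\sqrt{2\mu}]$.

For $\{i,j\}=\{1,2\}$, let $R_i=\{\bs c:\phi(c_i)<c_j\}$. These two sets are disjoint, and $\mu=\phi(c_i)$ on $R_i$. Let $R_0$ be the set of remaining profiles. Put $f_i=1/\sqrt{2\phi(c_i)}$ on $R_i$ and $f_i=0$ elsewhere. Then $f_i$ is non-increasing in $c_i$, and the payment rate $h_i$ in \eqref{E:payment} vanishes outside $R_i$.

On $R_1\cup R_2$, let $m$ follow the mechanism induced by $\bs f$. On $R_0$, let it request an update every $\sqrt{2\nu}$ time units, where $\nu=\max\{c_1,c_2\}$. The sources take turns in blocks, the $n$-th block consists of $n!$ updates, and each source is paid its reported cost per update. All interarrival times are at least $\sqrt2$, so \eqref{E:cap} holds.

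For reports in $R_0$, the rate $f_{i,K}$ tends to zero along the ends of the other source's blocks. Hence $P_i=\liminf_K(\tilde c_i-c_i)f_{i,K}\le0$, with equality when $\tilde c_i=c_i$. The induced mechanism gives payoff zero on $R_0$. Compared with it, $m$ therefore gives every truthful report the same payoff and no misreport a higher one. So $m$ is feasible by Lemma \ref{L:impl}.

There are no ironing intervals, so Lemma \ref{L:pay} gives $\E[h_i]=\E[\phi(c_i)f_i]$. Thus $R_i$ contributes $\E[\sqrt{2\mu}\,\mathbf 1_{R_i}]$ to $J(m)$ for $i=1,2$. On $R_0$, the AoI cost and the total payment rate are each at most $\sqrt{2\nu}/2$. Finally, $\nu\le\mu$ on $R_0$, and the inequality is strict on a neighborhood of $(3/2,3/2)$ contained in $R_0$. Hence $J(m)<\E[\sqrt{2\mu}]=J(m^*)$. \hfill$\square$

\end{document}
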